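\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{L_{\mathcal P}}
\newcommand{\tp}{\theta_{priv}}

\begin{document}
\title{Excess Population Risk under the Polyak-{\L}ojasiewicz Condition: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Excess Population Risk under the PL Condition}
\institute{}
\maketitle

\begin{abstract}
Kang, Li, Liu and Wang bound the excess population risk of differentially private
stochastic gradient descent (DP-SGD) by its optimization error, under the
Polyak-{\L}ojasiewicz (PL) condition. We prove their inequality in about a page from
first principles, with a smaller constant and for every algorithm and sample size.
The proof works with square roots of risks. It uses no stability theory, and it does
not need the empirical minimizer to be unique. The explicit rates that they deduce
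from the inequality also rely on an optimization bound, which we show to be false,
as are the rates and the accompanying privacy guarantee. We prove the rates for
full gradients instead.
\end{abstract}

\section{Introduction}

A private learning algorithm minimizes the empirical risk only approximately, and
one wants to know what this costs on unseen data. Kang et al.~\cite{kang} answer the
question for smooth, possibly non-convex losses under the PL condition. Write
$\Delta$ for the expected excess empirical risk of the private model $\tp$, and $a$
for the expected minimal empirical risk. Their Theorem~3 says that, for all $\tau>0$,
\begin{equation}\label{K3}
\E\LP(\tp)-\inf_\theta\LP(\theta)\le
(\tau+L)\left(\frac{8\tau+\mu}{\mu\tau}\Delta+\frac{16G^2}{n^2\mu^2}\right)
+\frac{La}{\tau}.
\end{equation}
We regard this as the main theorem of \cite{kang}, since all the population rates in
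that paper are derived from it. They obtain it from their Theorem~2:
\begin{equation}\label{K2}
\E\big[\LP(\tp)-L_D(\tp)\big]\le
(\tau+L)\left(\frac{8\Delta}{\mu}+\frac{16G^2}{n^2\mu^2}\right)
+\frac{L(a+\Delta)}{\tau}.
\end{equation}
Their proof tracks four models, namely the outputs and the minimizers on two adjacent
datasets. It imports a stability lemma and a quadratic growth theorem, and it tacitly
assumes that the minimizer is unique.

This paper makes two contributions. First, we prove (\ref{K3}) and (\ref{K2}) in full,
using a single auxiliary model and no imported lemma. Once risks are measured by their
square roots, the statistical step ends with the cancellation of a common factor, and
the optimization error enters through one triangle inequality. Second, we determine
what follows for the algorithms of \cite{kang}. The rates in its Theorems~1, 6, 7 and
Remark~4, and the privacy claim in its Theorem~5, cannot be proved as stated: a
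one-dimensional square loss refutes them. We prove these rates for the full-gradient
iteration, which is private when noise is added at every step.

Section~2 reviews earlier work and Section~3 fixes the setting. Section~4 contains the
whole proof of the main theorem. Section~5 treats the rates, Section~6 compares the
proofs, and Section~7 concludes.

\section{Related Work}

Generalization under the PL condition is studied by Charles and
Papailiopoulos~\cite{charles}, who obtain pointwise hypothesis stability of order
$G\sqrt{\Delta/\mu}+G^2/(\mu n)$. For uniform stability they add a compatibility
assumption on the minimizers, which holds when these are unique. The argument of
\cite{kang} is of this second kind.

The closest work to ours is by Lei and Ying~\cite{lei}. Through on-average stability
they prove an excess risk bound $\mathcal O\big(La/(\mu n)+L\Delta/\mu\big)$ for
$n\ge4L/\mu$, with no Lipschitz assumption. Two ideas used below come from
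\cite{charles,lei}: passing to a nearby minimizer, and applying the PL inequality of
one dataset at a minimizer of an adjacent one. The cancellation of the two optimal
values in expectation follows \cite{lei}. Recently, Nguyen-Cung and
Nguyen~\cite{nguyen} gave high-probability bounds for all empirical minimizers when
$n\ge4L/\mu$, without assuming that the selected minimizer is stable.

Our analytic tools are classical, and we prove them where they are used. The
self-bounding property of smooth losses and its square-root form go back at least to
\cite{srebro}. The bound on the length of a gradient path is {\L}ojasiewicz's argument
in discrete form, cf.~\cite{absil}; its continuous form gives quadratic growth in
\cite{karimi}. Private full-gradient descent under the PL condition is analyzed in
\cite{wang}.

\section{Preliminaries}

\subsection{Notations and Assumptions}

Let $\ell:\R^m\times\mathcal D\to[0,\infty)$ be a measurable loss, and let
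$D=(z_1,\dots,z_n)$ be an i.i.d.\ sample from $\mathcal P$. Put
\[
L_D(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad
L_D^*=\inf_\theta L_D(\theta),\qquad
\LP(\theta)=\E_{z\sim\mathcal P}\,\ell(\theta,z).
\]
For the output $\tp$ of a randomized algorithm run on $D$, put
\[
a=\E L_D^*,\qquad \Delta=\E\big[L_D(\tp)-L_D^*\big].
\]
Expectations are over both the data and the algorithm. We take $a$ and $\Delta$ finite,
since otherwise the bounds say nothing. Norms are Euclidean. For constants
$L,\mu,G>0$ we assume:
\begin{description}
\item[(A1)] Each $\ell(\cdot,z)$ is $L$-smooth, i.e., its gradient is $L$-Lipschitz.
\item[(A2)] $\|\nabla L_D(\theta)\|^2\ge2\mu\,(L_D(\theta)-L_D^*)$ for all
$D\in\mathcal D^n$ and all $\theta$.
\item[(A3)] $\|\nabla\ell(w,z)-\nabla\ell(w,z')\|\le2G$ for all $z,z'$, whenever $w$
minimizes some $L_D$.
\end{description}
The Lipschitz assumption $\|\nabla\ell\|\le G$ of \cite{kang}, on any parameter set
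$\mathcal C$ that contains the empirical minimizers, implies (A3). We state the other
assumptions on $\R^m$ because \cite{kang} uses them there: its iteration is not
projected, its PL condition is for all $\theta$, and its self-bounding lemma needs a
loss that is nonnegative and smooth on $\R^m$. Remark~\ref{domain} discusses other
readings.

\subsection{Differential Privacy}

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$\mathbb P[\mathcal A(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in S]+\delta$
for all events $S$ and all $D,D'$ that differ in one entry. The two algorithms of
\cite{kang} return $\tp=\theta_T$, where
\begin{equation}\label{sgd}
\theta_{t+1}=\theta_t-\tfrac1L\big(\nabla\ell(\theta_t,z_{j_t})+\xi_tb_t\big),
\qquad b_t\sim\mathcal N(0,\sigma^2I_m).
\end{equation}
Here $j_t$ is a uniform index, and $\xi_t\in\{0,1\}$ is chosen before $b_t$ is drawn.
DP-SGD has $\xi_t=1$. The `Performance Improving' variant PIDP-SGD sets $\xi_t=0$ when
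the estimated influence of $z_{j_t}$ is small. The prescribed noise level is
\begin{equation}\label{noise}
\sigma=c\,\frac{G\sqrt{T\log(1/\delta)}}{n\epsilon}
\end{equation}
for a constant $c$. For PIDP-SGD, $(\epsilon,\delta)$ in (\ref{noise}) is the part of
the budget spent on training.

\section{Utility Bounds}

\begin{theorem}\label{main}
Under (A1)--(A3), every algorithm satisfies, for every $n\ge1$,
\begin{equation}\label{root}
\sqrt{\E\LP(\tp)}\le\sqrt a+\frac{\sqrt{2L}\,G}{\mu n}+2\sqrt{\frac{L\Delta}{\mu}}.
\end{equation}
Consequently, for all $\tau>0$,
\begin{equation}\label{linear}
\E\LP(\tp)-a\le(\tau+L)\left(\frac{8\Delta}{\mu}+\frac{4G^2}{n^2\mu^2}\right)
+\frac{La}{\tau},
\end{equation}
and both (\ref{K3}) and (\ref{K2}) hold.
\end{theorem}

\begin{proof}
An $L$-smooth function $h\ge0$ satisfies
$h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac L2\|y-x\|^2$.
Taking $y=x-\nabla h(x)/L$ gives
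\begin{equation}\label{self}
\|\nabla h(x)\|^2\le2L\big(h(x)-h(x-\nabla h(x)/L)\big)\le2Lh(x).
\end{equation}
With $\|\nabla h(x)\|\le\sqrt{2Lh(x)}$, the upper bound on $h(y)$ becomes a perfect
square:
\begin{equation}\label{lip}
\sqrt{h(y)}\le\sqrt{h(x)}+\sqrt{L/2}\,\|y-x\|.
\end{equation}

\emph{Step 1: descend to a minimizer.}
Let $f=L_D-L_D^*$, $x_0=\tp$, $x_{t+1}=x_t-\nabla f(x_t)/L$ and $r_t=\sqrt{f(x_t)}$.
By (\ref{self}) and (A2),
\[
2r_t(r_t-r_{t+1})\ge r_t^2-r_{t+1}^2\ge\frac{\|\nabla f(x_t)\|^2}{2L}
\ge\sqrt{\mu/2}\;r_t\,\|x_{t+1}-x_t\|.
\]
So $\|x_{t+1}-x_t\|\le\sqrt{8/\mu}\,(r_t-r_{t+1})$; if $r_t=0$, both sides vanish.
Summing over $t$ shows that $x_t$ converges to a point $w$, a measurable function of
$(D,\tp)$, with $\|w-\tp\|^2\le8f(\tp)/\mu$. The steps tend to zero, so
$\nabla L_D(w)=0$, and (A2) gives $L_D(w)=L_D^*$.

\emph{Step 2: exchange one instance.}
Draw a uniform index $i$ and a point $z\sim\mathcal P$, independently of each other
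and of $(D,\tp)$. Let $D'$ be $D$ with $z_i$ replaced by $z$, and let
$v=\nabla\ell(w,z)-\nabla\ell(w,z_i)$. Then $\nabla L_{D'}(w)=v/n$, so (A2) for $D'$
gives
\[
\frac{\ell(w,z)-\ell(w,z_i)}{n}=L_{D'}(w)-L_D^*
\le L_{D'}^*-L_D^*+\frac{\|v\|^2}{2\mu n^2}.
\]
Take expectations. The datasets $D$ and $D'$ have the same law, $\E\ell(w,z_i)=a$,
and $\|v\|\le2G$. Hence $A=\E\ell(w,z)$ is finite, and
\[
A-a\le\frac{\E\|v\|^2}{2\mu n}\le\frac{G}{\mu n}\,\E\|v\|
\le\frac{\sqrt{2L}\,G}{\mu n}\big(\sqrt A+\sqrt a\big).
\]
The last step applies (\ref{self}) and Jensen's inequality to each gradient in $v$.
Cancel $\sqrt A+\sqrt a$ to get $\sqrt A\le\sqrt a+\sqrt{2L}\,G/(\mu n)$, which also
holds if $A=a=0$.

\emph{Step 3: return to the output.}
Apply (\ref{lip}) to $h=\ell(\cdot,z)$. The triangle inequality in mean square and
Step~1 give
\[
\sqrt{\E\LP(\tp)}\le\sqrt A+\sqrt{\tfrac L2\,\E\|w-\tp\|^2}
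\le\sqrt A+2\sqrt{L\Delta/\mu}.
\]
With Step~2, this is (\ref{root}).

Write the right side of (\ref{root}) as $\sqrt a+\sqrt L\,u$, so that
$u^2\le8\Delta/\mu+4G^2/(n\mu)^2$. Squaring and using
$2\sqrt{La}\,u\le La/\tau+\tau u^2$ gives (\ref{linear}). Finally, $a$ is at most
$\E L_D(\tp)$, and at most $\E L_D(\theta)=\LP(\theta)$ for each fixed $\theta$.
So (\ref{linear}) implies (\ref{K2}) and (\ref{K3}). \qed
\end{proof}

\section{Consequences for DP-SGD and PIDP-SGD}

\subsection{Excess Population Risk}

In this section $G,L,\mu$ are constants, and $\widetilde{\mathcal O}$ hides logarithms.

\begin{corollary}\label{rate}
Under (A1)--(A3), if $a=\mathcal O(1/n)$, then the expected excess population risk is
$\mathcal O\big(\Delta+\sqrt{\Delta/n}+n^{-3/2}\big)$.
\end{corollary}

\begin{proof}
Square (\ref{root}) and subtract $a\le\inf\LP$. \qed
\end{proof}

\begin{remark}\label{rates}
Let $\epsilon\le1$. If $\Delta=\widetilde{\mathcal O}(m/(n\epsilon)^2)$,
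Corollary~\ref{rate} and the AM--GM inequality give the rate in Remark~4 of \cite{kang},
\[
\widetilde{\mathcal O}\left(\min\left\{\frac{m}{n^2\epsilon^2}+\frac1n,\;
\frac{\sqrt m}{n^{1.5}\epsilon}+\frac{m^{1.5}}{n^{2.5}\epsilon^3}\right\}\right).
\]
Let $k\in[1,n]$ be the number of influential instances and $q=\sqrt{km}/\epsilon\ge1$.
If $\Delta=\widetilde{\mathcal O}(q^2/n^3)$, they likewise give the rate in its Theorem~7,
\[
\widetilde{\mathcal O}\left(\min\left\{\frac{q^2}{n^3}+\frac1n,\;
\frac{q^2}{n^{2.5}}+\frac1{n^{1.5}},\;\frac{q^3}{n^2}+\frac1{qn}\right\}\right).
\]
\end{remark}

\subsection{Excess Empirical Risk and Privacy Guarantees}

Theorems~1 and~6 of \cite{kang} assert these two bounds on $\Delta$ for (\ref{sgd}).
Their proofs replace the second moment of the sampled gradient by the squared norm of
its mean. The omitted variance matters.

\begin{proposition}\label{counter}
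Let $m=1$ and $\ell(\theta,z)=\frac12(\theta-z)^2$ with $|z|\le1$. This loss has
$L=\mu=1$ and is $3$-Lipschitz on $\mathcal C=[-2,2]$. The following hold for both
DP-SGD and PIDP-SGD.
\begin{enumerate}
\item[(i)] If $\mathcal P$ is uniform on $\{-s,s\}$, then $a\le s^2/2$. For all $T\ge1$
and $\sigma$,
\[
\Delta\ge\frac{s^2}{2}\Big(1-\frac1n\Big),\qquad \E\LP(\tp)-\inf\LP\ge\frac{s^2}{2}.
\]
\item[(ii)] If $\epsilon$ is fixed, $\delta=\mathcal O(n^{-2})$ and
$\sigma=\mathcal O(\log(n)/n)$, then the output is not $(\epsilon,\delta)$-DP for
large $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
The last update reads $\tp=z_j-\xi b$, where $j$ is uniform and $b$ is a centered
Gaussian independent of $(D,j,\xi)$.

(i) We have $L_D^*\le L_D(0)=s^2/2$. With $\bar z$ the sample mean, the excess
empirical and population risks of $\theta$ are $\frac12(\theta-\bar z)^2$ and
$\frac12\theta^2$. The term $\xi b$ can only increase their expectations, while
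$\E(z_j-\bar z)^2=s^2(1-1/n)$ and $\E z_j^2=s^2$.

(ii) On $D=(1,0,\dots,0)$, the event $\{\tp\ge1\}$ has probability at least $1/(2n)$.
On $D'=(0,\dots,0)$ it has probability at most $e^{-1/(2\sigma^2)}$. For large $n$,
$1/(2n)>e^{\epsilon}e^{-1/(2\sigma^2)}+\delta$. \qed
\end{proof}

With $s=1$, part (i) refutes Theorems~1 and~6 of \cite{kang}. With $s=n^{-1/2}$ we have
$a=\mathcal O(1/n)$, and it refutes Remark~4 and Theorem~7, which would give
$\widetilde{\mathcal O}(n^{-3/2})$ for fixed $\epsilon$. Part (ii) applies to
(\ref{noise}) with $T=\mathcal O(\log n)$, $\delta=n^{-2}$ and any constant $c$, so it
refutes Theorem~5. The theorem of \cite{abadi} behind (\ref{noise}) requires
$\epsilon=\mathcal O(T/n^2)$ at sampling rate $1/n$.

With full gradients, as in \cite{wang}, the geometric-series calculation of \cite{kang}
is valid.

\begin{theorem}\label{full}
Assume (A1), (A2), and the inequality of (A3) at every $w\in\R^m$. Let $n\ge2$,
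$\epsilon\le1$, $\delta\le1/e$ and $T=\lceil3(L/\mu)\log n\rceil$, and take $c=4$ in
(\ref{noise}). Run (\ref{sgd}) from a fixed $\theta_0$, with $\nabla L_D(\theta_t)$ in
place of the sampled gradient. If $\mathbb P[\xi_t=1]\le p$ for all $t$, then
\[
\Delta\le\frac{\LP(\theta_0)-a}{n^3}+\frac{p\,m\sigma^2}{2\mu}.
\]
If $\xi_t=1$ for all $t$, the algorithm is $(\epsilon,\delta)$-DP.
\end{theorem}

\begin{proof}
Let $f=L_D-L_D^*$. We may assume $\mu\le L$, since otherwise (A2) and (\ref{self})
force $f=0$. By smoothness and (A2),
\[
f(\theta_{t+1})\le f(\theta_t)-\frac{\|\nabla f(\theta_t)\|^2}{2L}
+\frac{\xi_t\|b_t\|^2}{2L}
\le\Big(1-\frac\mu L\Big)f(\theta_t)+\frac{\xi_t\|b_t\|^2}{2L}.
\]
Here $\E[\xi_t\|b_t\|^2]\le pm\sigma^2$ and $(1-\mu/L)^T\le n^{-3}$, so iterating gives
the bound.

For privacy we use the following result of \cite{bun}. An adaptive composition of $T$
Gaussian mechanisms, each with $\ell_2$-sensitivity $S$ and variance $\sigma^2$, is
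$(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=TS^2/(2\sigma^2)$. In our
case $S=2G/n$ and $\rho=\epsilon^2/(8\log(1/\delta))$. The first parameter is therefore
at most $\epsilon/8+\epsilon/\sqrt2<\epsilon$. \qed
\end{proof}

\begin{remark}
Suppose $\LP(\theta_0)=\mathcal O(1)$ and $a=\mathcal O(1/n)$. Adding noise at every
step gives a private algorithm with the first rate of Remark~\ref{rates}. Taking
$p=k/n$ gives the second rate, but we claim no privacy when noise is skipped.
\end{remark}

\section{Comparison with Related Work}

Table~\ref{tab} lists what each argument needs. The proof in \cite{kang} bounds the
distance between two outputs along a path through two minimizers, applying quadratic
growth three times. It uses
$L_D(\theta)-L_D^*\ge\frac\mu2\|\theta-\theta^*\|^2$ for one fixed minimizer
$\theta^*$. This fails when the minimizer is not unique, for example for the loss
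$\frac12([\theta]_1-z)^2$ on $\R^2$, which Theorem~\ref{main} covers. We never train or
choose a model on $D'$; only the number $L_{D'}^*$ appears, and it cancels. The
telescoping sum in Step~1 proves all the quadratic growth we need.

Relative to \cite{lei}, we keep the exchange identity, but drop the stability
framework, the projections onto sets of minimizers and the appeal to \cite{karimi}.
The restriction $n\ge4L/\mu$ there serves to absorb a multiple of the population risk
into the left side. The cancellation of $\sqrt A+\sqrt a$ replaces that absorption and
works for all $n$. The bound of \cite{lei} needs no $G$ and is better for small $a$.
It does not imply (\ref{K3}), which holds for all $n$ and, optimized over $\tau$, grows
only like $\sqrt a$.

\begin{table}
\centering
\caption{Ingredients of the three arguments.}\label{tab}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lccc}
\hline
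 & \cite{kang} & \cite{lei} & Section 4\\
\hline
Models trained on an adjacent dataset & yes & yes & no\\
Stability-to-generalization lemma & yes & yes & no\\
Imported quadratic growth theorem & yes & yes & no\\
Unique minimizer & yes & no & no\\
Lower bound on $n$ & no & yes & no\\
Gradient bound & on $\mathcal C$ & none & at minimizers\\
\hline
\end{tabular}
\end{table}

\begin{remark}\label{domain}
The hypotheses of \cite{kang} admit two other readings.

First, one may require $\|\nabla\ell\|\le G$ on all of $\R^m$. Theorem~\ref{main}
includes this case, but Lowy et al.~\cite{lowy} note how restrictive it is. In fact it
makes every utility bound trivial. By (A2), $f=L_D-L_D^*$ has a finite supremum $M$.
Applying (\ref{self}) to $M-f$ gives $\mu f\le L(M-f)$, whence $M=0$.

Second, one may impose every hypothesis only on $\mathcal C$ and allow non-stationary
minimizers on its boundary. These hypotheses do not imply (\ref{K3}), even for exact
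minimization. Take $\ell(\theta,z)=1+[\theta]_1+z[\theta]_2$ on
$\mathcal C=[0,1]\times[-1,1]$, with $z=\pm1$, $\mathbb P[z=1]=3/4$ and $n=1$. Then
$G=\sqrt2$, $\mu=1/3$, and every $L>0$ is admissible. The minimizer $(0,-z_1)$ has
$a=\Delta=0$ and expected excess population risk $1/4$, while the right side of
(\ref{K3}) tends to zero with $\tau$ and $L$.
\end{remark}

\section{Conclusions}

The population risk theorem of \cite{kang} follows from a telescoping sum, the exchange
of one instance and a triangle inequality. It holds for every algorithm, private or
not, and for non-unique minimizers. The rates claimed for the single-instance
algorithms with step size $1/L$ are false, and they hold once full gradients are used.

\end{document}
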